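\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{Prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\Xs}{\mathcal{X}^*}
\newcommand{\Ys}{\mathcal{Y}^*}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{\textbf{Inheritance of Linear Convergence by the Decentralized Proximal Method of Multipliers for Coupled Conic Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

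\begin{abstract}
In this paper, we ask whether the decentralized proximal method of multipliers (DPMM) of Gong and Zhang converges linearly whenever the centralized method does, that is, whenever the ordinary KKT mapping is metrically subregular. The answer depends on the cone of the coupled constraint. For a polyhedral cone it is yes, even with nonlinear nonsmooth constraints and nonunique solutions. For every other semialgebraic cone it is no. On any connected network and for any admissible parameters, there is a strongly convex quadratic instance on which the centralized method converges linearly while the error of DPMM is exactly of order $1/k$. We bound the loss for every closed convex cone by an exponent that measures how stably a point of the cone splits into summands. The bounds are attained for semidefinite, second-order and $p$-order cones, $p\ge2$. For a semidefinite constraint we determine exactly which problems keep their error bound. When the constraint functions are affine, leaving the cone with a single agent restores the linear rate.\\

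\noindent{\bf Keywords}: Distributed convex optimization, conic constraints, metric subregularity, linear convergence rate, sublinear convergence rate.
\end{abstract}

\section{Introduction}

Agents that share a resource often have private costs and can talk only to their neighbors. A standard model for their joint decision is
\begin{equation}\tag{\bf P}\label{P}
\min_x\ F(x)\triangleq\sum_{i=1}^m f_i(x_i)\qquad{\rm s.t.}\quad G(x)\triangleq\sum_{i=1}^mG_i(x_i)\in\K,
\end{equation}
where $\K$ is a closed convex cone in a Euclidean space $\E$ and only agent $i$ knows $f_i$ and $G_i$. Local constraints are included in $f_i$. The cone $\{0\}\times\R^q_-$ gives coupled equalities and inequalities. Second-order and semidefinite cones give shared norm bounds and shared matrix inequalities.

With a coordinator, \eqref{P} can be solved by the proximal method of multipliers (PMM) \cite{Rock76}, which is the proximal point algorithm for the Karush--Kuhn--Tucker (KKT) mapping $T$. Local linear convergence of PMM amounts to metric subregularity of $T$. Gong and Zhang \cite{GZ} remove the coordinator by giving each agent a copy of the multiplier and an auxiliary variable. This replaces $T$ by a larger monotone operator $\Phi$, and their method DPMM is a proximal scheme for $\Phi$. They show that $T$ and $\Phi$ describe the same solutions. Our question is whether they also have the same regularity:
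\begin{center}
\emph{Does an error bound for $T$ pass to $\Phi$, and if not, how much speed is lost?}
\end{center}

Existing linear rates avoid this question by treating the enlarged operator directly. In \cite{GZ}, subregularity of $\Phi$ is verified for structured objectives, affine $G_i$ and $\K=\{0\}\times\R^q_-$. The authors of \cite{LFP} assume subregularity of their primal-dual operator and verify it under quadratic growth conditions or for piecewise linear-quadratic data. Recently, the authors of \cite{YX} proved a linear rate for Proximal-Tracking under strong convexity and a calmness condition on the stacked subdifferential. Their application to coupled constraints again has affine constraints and polyhedral structure. For general cones, the method of \cite{AH}, in which every agent also projects onto the polar cone, has an ergodic $O(1/k)$ rate.

Negative results are known for consensus problems. The authors of \cite{ARYS} obtain a linear rate for a common nonsmooth term. They rule one out for agent-specific terms, by instances whose dimension grows with the accuracy. Closest to our counterexample is \cite[Remark 4]{YX}, a scalar strongly convex consensus problem containing $|z|^{3/2}$ on which Proximal-Tracking is sublinear. The coupled problem dual to that example has only cubic growth, so its KKT mapping already fails to be subregular. In centralized conic optimization, linear and slow regimes of splitting methods are studied in \cite{DLY,KY}, and the augmented Lagrangian method can converge linearly without strict complementarity \cite{SSZ}. We will see that decentralization destroys this last feature.

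\begin{table}[t]
\centering\small
\caption{Rates when $T$ is metrically subregular. The residual is not squared. The exponents in the last row cannot be improved uniformly over all cones.}\label{tab}
\medskip
\begin{tabular}{|l|l|c|c|c|}
\hline
Method & Cone & Primal-dual error & Residual & Attained\\
\hline
PMM & any & linear & linear & \\
\hline
DPMM & polyhedral & linear & linear & \\
 & semidefinite, second-order & $k^{-1}$ & $k^{-3/2}$ & yes\\
 & $p$-order, $2\le p<\infty$ & $k^{-p/(2p-2)}$ & $k^{-(2p-1)/(2p-2)}$ & yes\\
 & any & $k^{-1/2}$ & $k^{-1}$ & \\
\hline
\end{tabular}
\end{table}

Our starting point is that DPMM has a second task besides solving \eqref{P}. It must divide the optimal slack $G(x^*)\in\K$ into $m$ local slacks that all lie in $\K$. This task can be ill-conditioned when \eqref{P} is not. The contributions are as follows; see also Table \ref{tab}.
\begin{enumerate}[$\bullet$]
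\item For every cone, we transfer the error bound of $T$ to a H\"older bound for $\Phi$ and derive last-iterate rates (Theorems \ref{T1} and \ref{T3}). Nothing is lost for polyhedral cones. This gives a linear rate for the nonlinearly constrained example of \cite{GZ}, which the linear convergence theorem there does not cover.
\item We construct trajectories that attain the rates on every network (Theorem \ref{T4}). Among all closed convex cones, the polyhedral ones are exactly those for which DPMM has a uniform linear rate on projection problems (Theorem \ref{T5}).
\item For a semidefinite constraint, the error bound is inherited if and only if strict complementarity holds or every optimal slack is zero (Theorem \ref{T2}).
\item For affine constraint functions, deleting the projection at all agents but one restores the linear rate for every cone, with no additional communication (Theorem \ref{T6}).
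\end{enumerate}

Section \ref{s2} gives the setting and recalls DPMM. Section \ref{s3} compares the error bounds of $T$ and $\Phi$, and Section \ref{s4} proves the rates. Section \ref{s5} works out two examples, and Section \ref{s6} concludes.

Notation: $\K^\circ$ is the polar cone and $P_C$ is the projection onto $C$. The normal cone of $\K^\circ$ is $N(y)=\K\cap y^\perp$ for $y\in\K^\circ$, and it is empty otherwise. For $S=(s_1,\dots,s_m)\in\E^m$ we put $\Sigma S=\sum_is_i$, and $\1\otimes y=(y,\dots,y)$. Network matrices and projections in $\E$ act blockwise on such vectors. We write $A\lesssim B$ if $A\le CB$ with a constant that does not depend on the running point or the iteration number. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

\section{Network Model and Assumptions}\label{s2}

\begin{ass}[Network]\label{A1}
There are $m\ge2$ agents on a connected undirected graph. A matrix $L=U^\top U$ is compatible with the graph, where $U\in\R^{(m-1)\times m}$ has full row rank and $U\1=0$.
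\end{ass}
Thus $\|y_i-y_j\|\lesssim\|UY\|$ for $Y\in\E^m$, and $U^\top$ maps $\E^{m-1}$ isomorphically onto $\{\Lambda\in\E^m:\Sigma\Lambda=0\}$.

\begin{ass}[Convexity and solvability]\label{A2}
Each $f_i$ is proper, closed and convex. Each $G_i:\R^{n_i}\to\E$ is locally Lipschitz, and $\ip{y}{G_i(\cdot)}$ is convex for $y\in\K^\circ$. Problem \eqref{P} has a KKT point.
\end{ass}
Both assumptions hold throughout. Put $G_d(x)=(G_i(x_i))_{i=1}^m$ and $A_i(x_i,y)=\partial f_i(x_i)+\partial\ip{y}{G_i}(x_i)$. The two operators to be compared are
\begin{align*}
T(x,y)&=\{(g,\ s-G(x)):\ g_i\in A_i(x_i,y),\ s\in N(y)\},\\
\Phi(x,Y,Z)&=\{(g,\ S-G_d(x)+U^\top Z,\ -UY):\ g_i\in A_i(x_i,y_i),\ s_i\in N(y_i)\}.
\end{align*}
We have $T^{-1}(0)=\Xs\times\Ys$, the product of the primal and dual solution sets. Write $\xi=(x,Y,Z)$ and $\M=\Phi^{-1}(0)$, and let $F^*$ be the optimal value. The primal-dual error is
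\[
e(\xi)=\dist\big((x,Y),\ \Xs\times(\1\otimes\Ys)\big).
\]
The operator $\Phi$ is monotone, because it is the saddle subdifferential of
\[
\mL(x,Y,Z)=F(x)+\ip{Y}{G_d(x)-U^\top Z},\qquad Y\in(\K^\circ)^m,
\]
which is convex in $(x,Z)$ and concave in $Y$. For $u\in\Phi(\xi)$ and $\bar\xi\in\M$ we have $\mL(\bar x,Y,\bar Z)\le F^*\le\mL(x,\bar Y,Z)$. The two subgradient inequalities at $\xi$ therefore give
\begin{equation}\label{saddle}
F^*-\mL(\bar x,Y,\bar Z)\le\ip{u}{\xi-\bar\xi},\qquad |\mL(\xi)-F^*|\le\|u\|\,\|\xi-\bar\xi\|.
\end{equation}

For $s\in\K$, let $D(s)=\{S\in\K^m:\Sigma S=s\}$ be the set of \emph{splits} of $s$.

\begin{lem}[Zeros of $\Phi$]\label{L1}
$\M$ consists of the points $(x,\1\otimes y,Z)$ with $(x,y)\in T^{-1}(0)$ and $G_d(x)-U^\top Z\in D(G(x))$.
\end{lem}
\begin{proof}
If $S\in\K^m$ and $y\in\K^\circ$, then every $\ip{y}{s_i}$ is nonpositive. Hence
\begin{equation}\label{face}
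\Sigma S\in N(y)\iff s_i\in N(y)\ \text{ for all }i.
\end{equation}
The last block of $\Phi$ vanishes exactly when $Y=\1\otimes y$. Now apply \eqref{face} to $S=G_d(x)-U^\top Z$, whose sum is $G(x)$.
\end{proof}
We say that such a zero lies \emph{above} $(x,y)$. The \emph{equal-split zero} is the one whose split is $\1\otimes G(x)/m$.

\begin{defi}[Metric subregularity]
A mapping $\Psi$ is subregular at $z^*\in\Psi^{-1}(0)$ if $\dist(z,\Psi^{-1}(0))\lesssim\dist(0,\Psi(z))$ for all $z$ near $z^*$.
\end{defi}
It suffices to test this inequality against small elements of $\Psi(z)$.

We consider DPMM with exact subproblems. Its parameters are fixed in the range of \cite{GZ}: $\theta_i\in(0,2)$, $\alpha_i,\gamma_i,\beta>0$ and $\gamma_i\beta\lambda_{\max}(L)<1$. Let $\Theta,\Upsilon,\Gamma$ be the block diagonal matrices formed by $\theta_i,\alpha_i,\gamma_i$. With $c_i^k=y_i^k-\gamma_i(U^\top Z^k)_i$, one iteration is
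\begin{equation}\tag{DPMM}
\left\{\begin{aligned}
\hat x_i^k&=\arg\min_{x_i}\Big\{f_i(x_i)+\tfrac1{2\gamma_i}\|P_{\K^\circ}(c_i^k+\gamma_iG_i(x_i))\|^2+\tfrac1{2\alpha_i}\|x_i-x_i^k\|^2\Big\},\\
\hat y_i^k&=P_{\K^\circ}(c_i^k+\gamma_iG_i(\hat x_i^k)),\\
x^{k+1}&=x^k+\Theta(\hat x^k-x^k),\quad Y^{k+1}=(I-\beta\Gamma L)\hat Y^k,\quad Z^{k+1}=Z^k+\beta U\hat Y^k.
\end{aligned}\right.
\end{equation}
The agents store $U^\top Z^k$ and exchange only $\hat y_i^k$. Let $H=\mathrm{diag}((\Upsilon\Theta)^{-1},\Gamma^{-1},\beta^{-1}I)$. We use $\|\cdot\|_H$ for single blocks as well, and set
\[
\hat\xi^k=(\hat x^k,\hat Y^k,Z^{k+1}),\quad \delta^k=\xi^k-\xi^{k+1},\quad \rho_k=\|\delta^k\|_H,\quad d_k=\dist_H(\xi^k,\M),\quad e_k=e(\xi^k).
\]
The next lemma is essentially the basic analysis of \cite{GZ}, which does not depend on the cone.

\begin{lem}\label{L2}
There is $\mu>0$ such that, from every starting point,
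\begin{enumerate}[\bf(a)]
\item $H\delta^k\in\Phi(\hat\xi^k)$, $\|\hat\xi^k-\xi^k\|\lesssim\rho_k$ and $\rho_k\lesssim\dist(0,\Phi(\xi^k))$;
\item $\|\xi^{k+1}-\bar\xi\|_H^2\le\|\xi^k-\bar\xi\|_H^2-\mu\rho_k^2-2\ip{H\delta^k}{\hat\xi^k-\bar\xi}$ for $\bar\xi\in\M$, and the last inner product is nonnegative;
\item $\rho_{k+1}^2\le\rho_k^2-\mu\|\delta^{k+1}-\delta^k\|_H^2$;
\item $\xi^k\to\xi^\infty\in\M$ and $\|\xi^k-\xi^\infty\|_H\le2d_k$.
\end{enumerate}
The constants depend only on $L$ and the parameters.
\end{lem}
\begin{proof}
As in \cite{Rock76}, $(\hat x_i^k,\hat y_i^k)$ is the unique saddle point of
\[
f_i(x_i)+\ip{y}{G_i(x_i)}+\tfrac1{2\alpha_i}\|x_i-x_i^k\|^2-\tfrac1{2\gamma_i}\|y-c_i^k\|^2,\qquad y\in\K^\circ.
\]
Hence $(x_i^k-\hat x_i^k)/\alpha_i\in A_i(\hat x_i^k,\hat y_i^k)$, and
\begin{equation}\label{slack}
S^k\triangleq G_d(\hat x^k)-U^\top Z^k+\Gamma^{-1}(Y^k-\hat Y^k)\quad\text{satisfies}\quad s_i^k\in N(\hat y_i^k).
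\end{equation}
This gives $H\delta^k\in\Phi(\hat\xi^k)$. Moreover,
\begin{equation}\label{B}
\hat\xi^k=\xi^k-B\delta^k,\qquad B\delta=(\Theta^{-1}\delta_x,\ \delta_Y+\Gamma U^\top\delta_Z,\ \delta_Z).
\end{equation}
Since $\theta_i<2$ and $\Gamma^{-1}\succ\beta L$, there is $\mu>0$ with
\[
2\ip{\delta}{B\delta}_H-\|\delta\|_H^2=\ip{\delta_x}{(2\Theta^{-1}-I)\delta_x}_H+\|\delta_Y\|_H^2+2\ip{U\delta_Y}{\delta_Z}+\|\delta_Z\|_H^2\ge\mu\|\delta\|_H^2 .
\]
For $u\in\Phi(\xi^k)$, monotonicity gives $\ip{u}{B\delta^k}\ge\ip{\delta^k}{B\delta^k}_H\ge\rho_k^2/2$. This proves (a) and shows that $\M$ is the fixed point set of the iteration. For steps taken from two points $\xi$ and $\xi'$, expanding the square gives
\[
\|(\xi-\delta)-(\xi'-\delta')\|_H^2\le\|\xi-\xi'\|_H^2-\mu\|\delta-\delta'\|_H^2-2\ip{\delta-\delta'}{\hat\xi-\hat\xi'}_H ,
\]
and the last inner product is nonnegative. The choices $\xi'=\bar\xi$ and $\xi'=\xi^{k+1}$ yield (b) and (c). The iteration map is continuous and $\rho_k\to0$, so cluster points lie in $\M$. Then (d) follows from (b).
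\end{proof}

\begin{rem}\label{R1}
Subregularity of $\Phi$ at $\xi^*$ is equivalent to a contraction $d_1\le\tau d_0$, with a fixed $\tau<1$, for all $\xi^0$ near $\xi^*$. Indeed, subregularity and {\rm(a)} give $d_0\lesssim\rho_0$, while {\rm(b)} gives $d_1^2\le d_0^2-\mu\rho_0^2$. Conversely, a contraction gives $(1-\tau)d_0\le\rho_0\lesssim\dist(0,\Phi(\xi^0))$. The same argument applies to $T$ and PMM.
\end{rem}

\section{Error Bounds for the Decentralized Operator}\label{s3}

Lemma \ref{L1} suggests measuring how $D(s)$ varies with $s$.

\begin{defi}[Splitting exponent]
The cone $\K$ has splitting exponent $h\in[0,1]$ if
\begin{equation}\label{split}
\dist(S,D(s'))\lesssim\|\Sigma S-s'\|^h
\end{equation}
uniformly for $S\in\K^m$ and $s'\in\K$ in any bounded set. Here $0^0=1$.
\end{defi}
Every cone has exponent $0$, and a product of cones has the smallest of the exponents of its factors. Continuity of convex decompositions is a classical subject \cite{Pap}. Part (a) below is a conic relative of Laraki's characterization of polytopes by the Lipschitz behavior of convexification \cite{Lar}. The square root in (b) is familiar from error bounds for matrix inequalities \cite{Sturm}.

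\begin{Prop}\label{P1}\leavevmode
\begin{enumerate}[\bf(a)]
\item $\K$ has splitting exponent $1$ if and only if it is polyhedral. In that case \eqref{split} holds globally.
\item The semidefinite cone $\mathbb S^n_+$ has splitting exponent $1/2$.
\item For $2\le p<\infty$, the cone $\K_p=\{(t,u):\|u\|_p\le t\}$ has splitting exponent $1/p$.
\end{enumerate}
\end{Prop}
\begin{proof}
(a) Hoffman's theorem \cite{Hof} bounds the distance to the solution set of a feasible linear system by its residual, with a constant independent of the right-hand side. This gives \eqref{split} for polyhedral $\K$.

Conversely, let $\K$ be nonpolyhedral with exponent $1$. By projecting splits onto $(\K\cap-\K)^\perp$, we may assume that $\K$ is pointed. It then has a compact base $\{s\in\K:\ip{c}{s}=1\}$ with infinitely many extreme points. Choose distinct extreme points $u_j\to u$, $u_j\ne u$, such that $(u_j-u)/\|u_j-u\|$ converges. Given $\epsilon>0$, take $a=u_j$, $w=u_k$, $b=u_l$ with $j$, then $k$, then $l$ large enough that
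\[
\Big\|\frac{a-w}{\|a-w\|}+\frac{b-w}{\|b-w\|}\Big\|\le\epsilon .
\]
With $t=\min\{\|a-w\|,\|b-w\|\}$, put
\[
S=\Big(\frac{ta}{\|a-w\|},\frac{tb}{\|b-w\|},0,\dots,0\Big),\qquad s'=\Big(\frac t{\|a-w\|}+\frac t{\|b-w\|}\Big)w .
\]
These points are uniformly bounded, and $\|\Sigma S-s'\|\le t\epsilon$. Every split of $s'$ has its summands on the extreme ray $\R_+w$. By compactness, the unit vectors of $c^\perp$ are at distance at least some $c_0>0$ from all lines spanned by points of the base. Hence $\dist(S,D(s'))\ge\dist(s_1,\R w)\ge c_0t$. This contradicts \eqref{split} as $\epsilon\to0$.

(b) By continuity in $S$, assume $s=\Sigma S\succ0$. The matrices $c_i=s^{-1/2}s_is^{-1/2}\succeq0$ sum to $I$, so $s_i'=s'^{1/2}c_is'^{1/2}$ is a split of $s'$. In the spectral norm,
\[
\|s_i-s_i'\|\le(\|s\|^{1/2}+\|s'\|^{1/2})\,\|s^{1/2}-s'^{1/2}\|,
\]
and $\|s^{1/2}-s'^{1/2}\|\le\|s-s'\|^{1/2}$ by \cite[Theorem X.1.1]{Bhatia}.

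(c) Write $s_i=t_i(1,v_i)$ with $\|v_i\|_p\le1$. By continuity, assume $t=\sum_it_i>0$. Put $w_i=t_i/t$, $v=\sum_iw_iv_i$, $s=\Sigma S=t(1,v)$ and $\sigma=t(1-\|v\|_p)$. For $p\ge2$ there is $c_p>0$ with $|b|^p\ge|a|^p+p|a|^{p-2}a(b-a)+c_p|b-a|^p$ for all real $a,b$. Averaging this inequality coordinatewise gives
\[
c_p\sum_iw_i\|v_i-v\|_p^p\le1-\|v\|_p^p\le p\sigma/t .
\]
Thus $\|s_i-w_is\|=t_i\|v_i-v\|\lesssim\sigma^{1/p}$. For $s'=(t',u')$, let $\eta=|t'-t|+\|u'-tv\|_p$ and $\lambda=\min\{1,\eta/\sigma\}$, with $\lambda=1$ if $\sigma=0$. Then $s'-(1-\lambda)s=\lambda s+(s'-s)\in\K_p$. So $s_i'=(1-\lambda)s_i+w_i(s'-(1-\lambda)s)$ is a split of $s'$, and $\|s_i'-s_i\|\lesssim\lambda\sigma^{1/p}+\eta\lesssim\eta^{1/p}$.
\end{proof}

For the rest of this section, fix a zero $\xi^*$ above $(x^*,y^*)$. We consider $\xi$ near $\xi^*$ and
\begin{equation}\label{setup}
u=(g,\ S-G_d(x)+U^\top Z,\ -UY)\in\Phi(\xi),\qquad \rho=\|u\|\ \text{ small},\qquad s=\Sigma S .
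\end{equation}
Then $S$ stays bounded, and
\begin{equation}\label{basic}
\|s-G(x)\|+\max_i\|y_i-y_1\|\lesssim\rho .
\end{equation}
Each $s_i$ is complementary to its own $y_i$, but $s$ need not be complementary to any of them. The next lemma reduces an error bound to two repairs, one of complementarity and one of the split.

\begin{lem}\label{L3}
Let $T$ be subregular at $(x^*,y^*)$.
\begin{enumerate}[\bf(a)]
\item If $\tilde s\in N(\tilde y)$ and $\eta=\rho+\|\tilde y-y_1\|+\|\tilde s-s\|$ is small, then some $(x',y')\in T^{-1}(0)$ satisfies $\|x-x'\|+\max_i\|y_i-y'\|+\|s-G(x')\|\lesssim\eta$.
\item For $(x',y')\in T^{-1}(0)$ near $(x^*,y^*)$,
\[
\dist(\xi,\M)\lesssim\rho+\|x-x'\|+\|y_1-y'\|+\dist(S,D(G(x'))).
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) The convex functions $\ip{y_i}{G_i}$ and $\ip{\tilde y}{G_i}$ differ near $x_i$ by a function with Lipschitz constant $O(\eta)$. Their directional derivatives are the support functions of their subdifferentials, so these subdifferentials are within Hausdorff distance $O(\eta)$. Choose $\tilde g_i\in A_i(x_i,\tilde y)$ with $\|\tilde g_i-g_i\|\lesssim\eta$. By \eqref{basic}, the element $(\tilde g,\tilde s-G(x))$ of $T(x,\tilde y)$ has norm $O(\eta)$. Now apply subregularity, \eqref{basic} and the Lipschitz continuity of $G$.

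(b) Let $S'$ be the point of $D(G(x'))$ nearest to $S$, and solve $U^\top Z'=G_d(x')-S'$. Then $(x',\1\otimes y',Z')\in\M$ and $\|U^\top(Z-Z')\|\le\rho+\|G_d(x)-G_d(x')\|+\|S-S'\|$.
\end{proof}

\begin{thm}[Transfer of the error bound]\label{T1}\leavevmode
\begin{enumerate}[\bf(a)]
\item Let $T$ be subregular at $(x^*,y^*)$ and let $\K$ have splitting exponent $h$. Near every zero above $(x^*,y^*)$, in the notation of \eqref{setup},
\[
e(\xi)\lesssim\rho^{1/(2-h)},\qquad\dist(\xi,\M)\lesssim\rho^{h/(2-h)} .
\]
\item If $\Phi$ is subregular at the equal-split zero above $(x^*,y^*)$, then $T$ is subregular at $(x^*,y^*)$.
\end{enumerate}
In particular, for polyhedral $\K$, the mapping $T$ is subregular at $(x^*,y^*)$ if and only if $\Phi$ is subregular at all zeros above it.
\end{thm}
\begin{proof}
(a) Take the Moreau decomposition $y_1+s=\tilde y+\tilde s$ with $\tilde s\in N(\tilde y)$, and put $r=\tilde y-y_1=s-\tilde s$. Let $\tilde S\in D(\tilde s)$. By \eqref{face}, $\tilde s_i\in N(\tilde y)$, so $\ip{\tilde y-y_i}{s_i-\tilde s_i}\le0$. Therefore
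\[
\|r\|^2=\sum_i\ip{\tilde y-y_1}{s_i-\tilde s_i}\le\sum_i\ip{y_i-y_1}{s_i-\tilde s_i}.
\]
Using \eqref{basic} and the best choice of $\tilde S$, we obtain
\begin{equation}\label{key}
\|r\|^2\lesssim\rho\,\dist(S,D(\tilde s)).
\end{equation}
By \eqref{split}, $\|r\|^2\lesssim\rho\|r\|^h$. Thus Lemma \ref{L3}(a) applies with $\eta\lesssim\rho^{1/(2-h)}$, which bounds $e(\xi)$. A second use of \eqref{split} gives $\dist(S,D(G(x')))\lesssim\eta^h$, and Lemma \ref{L3}(b) bounds $\dist(\xi,\M)$.

(b) Let $v=(g,s-G(x))\in T(x,y)$ with $(x,y)$ near $(x^*,y^*)$. Define $Z$ by $U^\top Z=G_d(x)-\1\otimes G(x)/m$. The point $(x,\1\otimes y,Z)$ is near the equal-split zero. Its image under $\Phi$ contains $(g,\1\otimes(s-G(x))/m,0)$, whose norm is at most $\|v\|$. Subregularity of $\Phi$ and Lemma \ref{L1} give the claim.
\end{proof}

For $\K=\mathbb S^n_+$, Theorem \ref{T1} gives $\Phi$ a H\"older error bound with exponent $1/3$. We now determine when the exponent is $1$. In this case $G$ is matrix concave, and $s\in N(y)$ means $s\succeq0$, $y\preceq0$ and $ys=0$.

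\begin{thm}[Semidefinite constraint]\label{T2}
Let $\K=\mathbb S^n_+$, and let $\bar s=G(\bar x)$ have maximal rank among all $\bar x\in\Xs$. Then $\Phi$ is subregular at all zeros above a KKT point $(x^*,y^*)$ if and only if $T$ is subregular at $(x^*,y^*)$ and
\begin{equation}\label{SC}
\bar s=0\qquad\text{or}\qquad\rank\bar s+\rank y^*=n .
\end{equation}
\end{thm}
\begin{proof}
Let $\Pi$ be the projector onto the range of $\bar s$. For $x'\in\Xs$ we have $G((x'+\bar x)/2)\succeq(G(x')+\bar s)/2$, so maximality of the rank gives $G(x')=\Pi G(x')\Pi$. Also $y'\Pi=0$ for all $y'\in\Ys$.

\emph{Necessity.} Theorem \ref{T1}(b) gives subregularity of $T$. Suppose that \eqref{SC} fails, and choose a unit vector $w\in\ker\bar s\cap\ker y^*$. Subregularity at a zero implies subregularity at nearby zeros. After moving $x^*$ slightly toward $\bar x$, we may thus assume that $s^*=G(x^*)$ has the same range as $\bar s$ and that $\Phi$ is subregular at the equal-split zero. Let $v$ be a unit eigenvector of $s^*/m$ with eigenvalue $\sigma>0$. Put $s_i=s^*/m$ for $i>2$ and
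\[
s_{1,2}=s^*/m\pm\sigma t(vw^\top+wv^\top)+\sigma t^2ww^\top=s^*/m-\sigma vv^\top+\sigma(v\pm tw)(v\pm tw)^\top .
\]
All $s_i$ lie in $N(y^*)$. Let $S^0$ be $S$ without its $t^2$ terms, and put $\xi_t=(x^*,\1\otimes y^*,Z_t)$, where $U^\top Z_t=G_d(x^*)-S^0$. Then $\dist(0,\Phi(\xi_t))\lesssim t^2$. The locally Lipschitz function $w^\top(G_d(x)-U^\top Z)_1v$ equals $\sigma t$ at $\xi_t$. It vanishes on $\M$, since there $0\preceq(G_d(x)-U^\top Z)_1\preceq G(x)$ and $G(x)w=0$. Hence $\dist(\xi_t,\M)\gtrsim t$ as $t\downarrow0$, a contradiction.

\emph{Sufficiency when $\bar s=0$.} We use \eqref{setup} and the Moreau decomposition from the last proof. Since $0\preceq s_i\preceq s$, inequality \eqref{key} gives $\|r\|^2\lesssim\rho(\|s\|+\|r\|)$. Lemma \ref{L3}(a), where now $G(x')=0$, gives $\|s\|\lesssim\rho+\|r\|$. So $\|r\|$ and $\|S\|$ are $O(\rho)$, and Lemma \ref{L3}(b) gives $\dist(\xi,\M)\lesssim\rho$.

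\emph{Sufficiency when $\rank\bar s+\rank y^*=n$.} Apply the first inequality of \eqref{saddle} to the equal-split zero above $(\bar x,y^*)$. It gives $-\sum_i\ip{y_i}{\bar s}\lesssim\rho$, so $\|\Pi y_1\Pi\|\lesssim\rho$. By the Courant--Fischer theorem, $y_1$ has $\rank\bar s$ eigenvalues of size $O(\rho)$. The others stay away from zero, because $y_1$ is near $y^*$. Let $P$ be the spectral projector of the small eigenvalues. Since $y_1s=\sum_i(y_1-y_i)s_i=O(\rho)$, we have $(I-P)s=O(\rho)$. Lemma \ref{L3}(a) therefore applies to $\tilde y=y_1(I-P)$ and $\tilde s=PsP$ with $\eta\lesssim\rho$. Let $(x',y')$ be the KKT point it provides.

The matrix $y'$ is near $y^*$ and satisfies $y'\Pi=0$, so it is uniformly definite on the range of $I-\Pi$. From $y's_i=(y'-y_i)s_i=O(\rho)$ we get $s_i=\Pi s_i\Pi+O(\rho)$. Thus $\Delta=G(x')-\Pi s\Pi$ satisfies $\Delta=\Pi\Delta\Pi=O(\rho)$. Choose $t\in[0,1]$ with $t\lesssim\rho$ and $t\bar s+(1-t)\Delta\succeq0$. Put $x''=(1-t)x'+t\bar x\in\Xs$. By concavity, $Q=G(x'')-(1-t)\Pi s\Pi\succeq0$, and $Q=O(\rho)$. The matrices $(1-t)\Pi s_i\Pi+Q/m$ form a split of $G(x'')$ within $O(\rho)$ of $S$. Lemma \ref{L3}(b), applied to $(x'',y')$, gives $\dist(\xi,\M)\lesssim\rho$.
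\end{proof}

\section{Convergence Analysis}\label{s4}

\subsection{Rates Under a Centralized Error Bound}

The usual way to use a H\"older error bound is to insert it into Lemma \ref{L2}(b), as in \cite{BLT}. For $h=1/2$ this gives only $d_k=O(k^{-1/4})$. We double the exponent by following the value of $\mL$ along the iteration. It falls with the motion of $(x,Z)$ and rises with the motion of $Y$, like the mixed potential of Brayton and Moser \cite{BM}. The motion of $Y$ is controlled by the stronger of the two bounds in Theorem \ref{T1}(a).

\begin{lem}\label{L4}
Let $h\in[0,1)$. If $e_k\lesssim\rho_k^{1/(2-h)}$ and $d_k\lesssim\rho_k^{h/(2-h)}$ for all large $k$, then $\rho_k=O(k^{-(2-h)/(2-2h)})$.
\end{lem}
\begin{proof}
We may assume $\rho_k>0$ for all $k$, and we take $k$ large. Put
\[
a=\frac1{2-h},\qquad R_k=\sum_{j\ge k}\rho_j^2<\infty,\qquad\sigma_j=\|\delta^{j+1}-\delta^j\|_H,\qquad\epsilon_j=\|\hat\xi^j-\xi^\infty\|_H .
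\]
Then $\epsilon_j\to0$ and $\epsilon_j\lesssim d_j+\rho_j\lesssim\rho_j^{2a-1}$. By Lemma \ref{L2}(c) and the concavity of $t^a$, we have $a\mu\rho_j^{2a-2}\sigma_j^2\le\rho_j^{2a}-\rho_{j+1}^{2a}$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{second}
\sum_{j\ge k}\rho_j\sigma_j\lesssim\sum_{j\ge k}\rho_j^a\sigma_j\lesssim R_k^{1/2}\rho_k^a .
\end{equation}

\emph{Step 1: the Lagrangian.} Write $z=(x,Z)$. Bound $\mL(\hat x^j,\hat Y^{j+1},\hat Z^j)$ from below by the subgradient inequality in $z$ at $\hat\xi^{j+1}$, and from above by the one in $Y$ at $\hat\xi^j$. This gives
\[
\mL(\hat\xi^j)-\mL(\hat\xi^{j+1})\ge\ip{\delta_z^{j+1}}{\hat z^j-\hat z^{j+1}}_H-\ip{\delta_Y^j}{\hat Y^j-\hat Y^{j+1}}_H .
\]
By \eqref{B}, $\hat\xi^j-\hat\xi^{j+1}=\delta^j+O(\sigma_j)$, and $\sigma_j\le2\rho_j$. So the right-hand side is at least $\rho_j^2-2\|\delta_Y^j\|_H^2-C\rho_j\sigma_j$. By \eqref{saddle}, $|\mL(\hat\xi^j)-F^*|\lesssim\rho_j\epsilon_j\lesssim\rho_j^{2a}$. Summing over $j\ge k$ yields
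\begin{equation}\label{st1}
R_k\lesssim\rho_k^{2a}+R_k^{1/2}\rho_k^a+\sum_{j\ge k}\|\delta_Y^j\|_H^2 .
\end{equation}

\emph{Step 2: motion across the multiplier set.} Let $V$ be the span of $\1\otimes\Ys-Y^\infty$, and let $P$ be the $H$-orthogonal projector with kernel $V$. The vectors $q^j=P(Y^j-Y^\infty)$ satisfy $\|q^j\|\lesssim e_j\lesssim\rho_j^a$, and
\[
\|P\delta_Y^j\|_H^2=\ip{q^j}{\delta_Y^j}_H-\ip{q^{j+1}}{\delta_Y^{j+1}}_H+\ip{q^{j+1}}{\delta_Y^{j+1}-\delta_Y^j}_H .
\]
By \eqref{second} and $1+a\ge2a$,
\begin{equation}\label{st2}
\sum_{j\ge k}\|P\delta_Y^j\|_H^2\lesssim\rho_k^{2a}+R_k^{1/2}\rho_k^a .
\end{equation}

\emph{Step 3: motion along the multiplier set.} Fix a basis of $V$ inside $\1\otimes\Ys-Y^\infty$. For a basis vector $v$, put $t_j=\ip{\delta_Y^j}{v}_H$. By Lemma \ref{L1}, $\xi^\infty+(0,v,0)\in\M$. Monotonicity between this zero and $\hat\xi^j$ gives $t_j\le\rho_j\epsilon_j$. Hence $|t_j|\le2\rho_j\epsilon_j-t_j$, and
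\[
t_j^2\le\|v\|_H\,\rho_j|t_j|\le\|v\|_H\,(2\epsilon_j\rho_j^2-\rho_jt_j).
\]
The partial sums $\sum_{j=k}^lt_j=\ip{Y^k-Y^{l+1}}{v}_H$ are $O(d_k)$, and $\rho_j$ is nonincreasing. Summation by parts gives $|\sum_{j=k}^l\rho_jt_j|\lesssim\rho_kd_k\lesssim\rho_k^{2a}$. Adding over the basis, we obtain
\begin{equation}\label{st3}
\sum_{j\ge k}\|(I-P)\delta_Y^j\|_H^2\lesssim\rho_k^{2a}+R_k\sup_{j\ge k}\epsilon_j .
\end{equation}

\emph{Step 4: the rate.} Since $\epsilon_j\to0$, inequalities \eqref{st1}--\eqref{st3} give $R_k\lesssim\rho_k^{2a}$ for large $k$. Equivalently, $R_k-R_{k+1}\ge cR_k^{2-h}$ for some $c>0$. Convexity of $t^{h-1}$ gives $R_{k+1}^{h-1}-R_k^{h-1}\ge(1-h)c$, so $R_k=O(k^{-1/(1-h)})$. The claim follows from $k\rho_{2k}^2\le R_k$.
\end{proof}

\begin{thm}[Rates of DPMM]\label{T3}
Let $\K$ have splitting exponent $h$, and let $T$ be subregular at the KKT point to which DPMM converges.
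\begin{enumerate}[\bf(a)]
\item If $\K$ is polyhedral, then $d_{k+1}\le\tau d_k$ for some $\tau<1$ and all large $k$, and $\xi^k$ converges R-linearly.
\item If $h<1$, then
\begin{equation}\label{rates}
e_k=O\big(k^{-\frac1{2-2h}}\big),\qquad\rho_k=O\big(k^{-\frac{2-h}{2-2h}}\big),\qquad\|\xi^k-\xi^\infty\|=O\big(k^{-\frac h{2-2h}}\big).
\end{equation}
For products of polyhedral, second-order and semidefinite cones, these rates are $k^{-1}$, $k^{-3/2}$ and $k^{-1/2}$.
\end{enumerate}
\end{thm}
\begin{proof}
Apply Theorem \ref{T1}(a) to $\hat\xi^k\to\xi^\infty$ and $u=H\delta^k$. Since $\|\hat\xi^k-\xi^k\|\lesssim\rho_k$, we get $e_k\lesssim\rho_k^{1/(2-h)}$ and $d_k\lesssim\rho_k^{h/(2-h)}$ for large $k$. For $h=1$, use Lemma \ref{L2}(b) and (d). For $h<1$, use Lemma \ref{L4} and Lemma \ref{L2}(d).
\end{proof}

\subsection{Exact Rates on Curved Cones}

For $b\in\E^m$, consider the projection problem
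\begin{equation}\label{proj}
\min_{x\in\E^m}\ \sum_{i=1}^m\tfrac12\|x_i\|^2\qquad{\rm s.t.}\quad\sum_{i=1}^m(x_i+b_i)\in\K .
\end{equation}
Its KKT point is $y^*=P_{\K^\circ}(\Sigma b)/m$, $x_i^*=-y^*$. Let $v\in T(x,y)$ and $d=\|(x,y)-(x^*,y^*)\|$. Strong monotonicity in $x$ gives $\|x-x^*\|^2\le\|v\|d$, and the first block of $T$ gives $\|y-y^*\|\le\|v\|+\|x-x^*\|$. So $d^2\le3\|v\|d+2\|v\|^2$, and
\begin{equation}\label{four}
\|(x,y)-(x^*,y^*)\|\le4\dist(0,T(x,y))\qquad\text{for all }(x,y).
\end{equation}
Thus PMM converges globally and linearly on \eqref{proj}, at a rate that depends on neither $\K$ nor $b$.

\begin{defi}[Contact order]\label{contact}
A point $\bar s\in\K$ has contact order $p\ge2$ if there is an orthogonal decomposition $\E=V_0\oplus W\oplus\R\nu$, with $\bar s\in V_0$, $W\ne\{0\}$ and $\|\nu\|=1$, such that for all $s$ near $\bar s$:
\begin{enumerate}[\rm(C1)]
\item if $s\in V_0$, then $s\in\K$;
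\item if $s\in\K$, then $\ip{\nu}{s}\gtrsim\|P_Ws\|^p$;
\item if $s\in N(y)$, that is, $y$ is normal to $\K$ at $s$, then $\|P_Wy\|\lesssim\|y\|\,\|P_Ws\|^{p-1}$.
\end{enumerate}
\end{defi}
If $\K$ has empty interior, we read this definition in the span of $\K$. The iterates considered below never leave that span.

\begin{Prop}\label{P2}
Every nonpolyhedral semialgebraic closed convex cone has a point of contact order $2$. For $n\ge2$ and $2\le p<\infty$, the point $(1,1,0,\dots,0)$ of $\K_p\subset\R^{1+n}$ has contact order $p$.
\end{Prop}
\begin{proof}
By semialgebraic stratification, the boundary of $\K$ is the closure of finitely many connected, relatively open $C^2$ hypersurfaces. If all were flat, the boundary would be covered by finitely many supporting hyperplanes, and $\K$ would be polyhedral. Choose $\bar s$ on these hypersurfaces where the second fundamental form has maximal rank. This rank is positive, and it is constant near $\bar s$.

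Let $\nu$ be the inner unit normal at $\bar s$. Then $\bar s\perp\nu$, and locally $\K=\{z+t\nu:z\perp\nu,\ t\ge\phi(z)\}$, where $\phi$ is convex and $C^2$, $\phi(\bar s)=0$ and $\nabla\phi(\bar s)=0$. By the constant rank theorem, $\{\nabla\phi=0\}$ is locally a manifold with tangent space $V_0=\ker\nabla^2\phi(\bar s)$. This set is convex, so it is an open piece of $\bar s+V_0$. It contains a piece of the ray through $\bar s$, so $\bar s\in V_0$. Let $W$ be the orthogonal complement of $V_0$ in $\nu^\perp$. Taylor expansion at $P_{V_0}z$ gives $\phi(z)\asymp\|P_Wz\|^2$ and $\|\nabla\phi(z)\|\lesssim\|P_Wz\|$. Normals are multiples of $\nabla\phi(z)-\nu$, so (C1)--(C3) hold.

For $\K_p$, take $V_0=\R\bar s$ and $\nu=(1,-1,0,\dots,0)/\sqrt2$, and let $W$ carry the coordinates $u'=(u_2,\dots,u_n)$. Near $\bar s$, points of $\K_p$ satisfy $t-u_1\ge(u_1^p+\|u'\|_p^p)^{1/p}-u_1\gtrsim\|u'\|^p$. Normals are multiples of $(-1,\nabla\|u\|_p)$, whose $W$-component is $O(\|u'\|^{p-1})$.
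\end{proof}

\begin{thm}[The rates are attained]\label{T4}
Fix any network and any admissible parameters, and let $\bar s$ have contact order $p$. In \eqref{proj}, take $b_i=\bar s+w_i$, where the $w_i\in W$ sum to zero, are not all zero, and are sufficiently small. Then $(x^*,y^*)=(0,0)$, and DPMM started at $\xi^0=0$ satisfies
\[
\|x^k-x^*\|\asymp k^{-\frac p{2p-2}},\qquad\rho_k\asymp k^{-\frac{2p-1}{2p-2}},\qquad\|\xi^k-\xi^\infty\|\asymp k^{-\frac1{2p-2}}\qquad(k\to\infty).
\]
These are the exponents of \eqref{rates} for $h=1/p$.
\end{thm}
\begin{proof}
Define $Z^*$ by $U^\top Z^*=(w_i)_i$. Then $\xi^*=(0,0,Z^*)\in\M$. Put $\varepsilon=\|\xi^*\|_H$ and
\begin{align*}
\zeta_k&=\|P_W(Z^k-Z^*)\|_H,& E_k&=\|x^k\|_H^2+\|Y^k\|_H^2+\|P_{\R\nu}(Z^k-Z^*)\|_H^2,\\
\chi_k&=\rho_k+\|\hat x^k\|,&\omega_k&=\|P_Wx^k\|+\|P_WY^k\| .
\end{align*}
Initially $\zeta_0=\varepsilon$ and $E_0=\omega_0=0$. In Steps 1--3, all constants are independent of $\varepsilon$. With $\kappa_i=\theta_i\alpha_i/(1+\alpha_i)\in(0,2)$, the optimality conditions and \eqref{slack} read
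\begin{gather}
(1+\alpha_i)\hat x_i^k=x_i^k-\alpha_i\hat y_i^k,\qquad x_i^{k+1}=(1-\kappa_i)x_i^k-\kappa_i\hat y_i^k,\label{xrec}\\
S^k=\1\otimes\bar s-U^\top(Z^k-Z^*)+\hat x^k+\Gamma^{-1}(Y^k-\hat Y^k).\label{Srec}
\end{gather}
By Lemma \ref{L2}(b), $\|\xi^k-\xi^*\|_H\le\varepsilon$ and $\chi_k\lesssim\varepsilon$. So every $s_i^k$ is within $O(\varepsilon)$ of $\bar s$, and (C1)--(C3) apply at all iterations.

\emph{Step 1: a wrong split forces an error.} By \eqref{xrec}, $\hat Y^k=-\hat x^k+O(\rho_k)$. Hence $\hat Y^k$, $Y^k$ and $x^k$ are $O(\chi_k)$. Summing the blocks of \eqref{Srec} gives $\sum_i\ip{\nu}{s_i^k}\lesssim\chi_k$. By (C2) each term is nonnegative, so each is $O(\chi_k)$, and $\|P_WS^k\|^p\lesssim\chi_k$. Projecting \eqref{Srec} onto $\R\nu$ and onto $W$ now gives
\begin{equation}\label{low1}
E_k\lesssim\chi_k^2,\qquad\zeta_k^p\lesssim\chi_k .
\end{equation}

\emph{Step 2: the split moves slowly.} By \eqref{xrec}, \eqref{Srec} and (C3),
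\[
\|P_WS^k\|\lesssim\zeta_k+\omega_k+\|P_W\hat Y^k\|,\qquad\|P_W\hat Y^k\|\lesssim\chi_k\|P_WS^k\|^{p-1}\lesssim\varepsilon\|P_WS^k\| .
\]
For small $\varepsilon$, it follows that $\|P_W\hat Y^k\|\lesssim\chi_k(\zeta_k+\omega_k)^{p-1}$. With $\tau=\max_i|1-\kappa_i|<1$, the updates give
\[
\omega_{k+1}\le\tau\omega_k+C\|P_W\hat Y^k\|,\qquad|\zeta_{k+1}-\zeta_k|\le C\|P_W\hat Y^k\| .
\]
If $\omega_k\le\zeta_k$ and $\varepsilon$ is small, then $\omega_{k+1}\le(\tau+C'\varepsilon)\zeta_k\le(1-C'\varepsilon)\zeta_k\le\zeta_{k+1}$. By induction, $\omega_k\le\zeta_k$ for all $k$, and
\begin{equation}\label{low2}
|\zeta_{k+1}-\zeta_k|\lesssim\chi_k\zeta_k^{p-1},\qquad\zeta_{k+1}\ge(1-C'\varepsilon)\zeta_k>0 .
\end{equation}

\emph{Step 3: the other variables follow the split.} By (C1) and Lemma \ref{L1}, the point $\bar\xi^k=(0,0,Z^*+P_{V_0}(Z^k-Z^*))$ lies in $\M$. Its squared $H$-distance is $\zeta_k^2+E_k$ from $\xi^k$ and at least $\zeta_{k+1}^2+E_{k+1}$ from $\xi^{k+1}$. Strong monotonicity in $x$ gives
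\begin{equation}\label{strong}
\ip{H\delta^k}{\hat\xi^k-\bar\xi^k}\ge\|\hat x^k\|^2 .
\end{equation}
Lemma \ref{L2}(b) thus yields $\zeta_{k+1}^2+E_{k+1}\le\zeta_k^2+E_k-c\chi_k^2$. By \eqref{low2}, $\zeta_k^2-\zeta_{k+1}^2\lesssim\chi_k\zeta_k^p$. Young's inequality then gives constants $c_1,C_1>0$ with
\begin{equation}\label{low3}
E_{k+1}+c_1\chi_k^2\le E_k+C_1\zeta_k^{2p}.
\end{equation}
By \eqref{low1}, $E_{k+1}\le(1-c_2)E_k+C_1\zeta_k^{2p}$ for some $c_2\in(0,1)$. Take $\varepsilon$ so small that $(1-C'\varepsilon)^{2p}\ge1-c_2/2$. Since $E_0=0$, induction with \eqref{low2} gives $E_k\le(2C_1/c_2)\zeta_k^{2p}$. From \eqref{low3} and \eqref{low1}, we conclude that
\begin{equation}\label{low4}
\chi_k\asymp\zeta_k^p .
\end{equation}

\emph{Step 4: the rates.} By \eqref{low2} and \eqref{low4}, $\zeta_{k+1}\ge\zeta_k(1-C\zeta_k^{2p-2})$. So $\zeta_k^{2-2p}$ grows by at most a constant per step, and $\zeta_k\gtrsim k^{-1/(2p-2)}$. Next, $d_k$, $\rho_k$ and $\|\hat\xi^k-\bar\xi^k\|$ are all $O(\zeta_k)$. Hence \eqref{strong} gives $\chi_k^2\lesssim\rho_k\zeta_k$, that is, $\zeta_k^{2p-1}\lesssim\rho_k$. Since $e_k\lesssim\chi_k\lesssim\zeta_k^p$, the hypotheses of Lemma \ref{L4} hold with $h=1/p$. Therefore
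\[
k^{-\frac{2p-1}{2p-2}}\lesssim\zeta_k^{2p-1}\lesssim\rho_k\lesssim k^{-\frac{2p-1}{2p-2}} .
\]
This fixes the orders of $\rho_k$, $\zeta_k$ and $\chi_k$. In particular $\rho_k=o(\chi_k)$, so $\|x^k\|=\chi_k+O(\rho_k)\asymp\zeta_k^p$. Finally, $\zeta_k\to0$ gives $P_W(Z^\infty-Z^*)=0$, and hence $\zeta_k\le\|\xi^k-\xi^\infty\|_H\le2d_k\lesssim\zeta_k$.
\end{proof}

The trajectory of Theorem \ref{T4} starts at the exact primal-dual solution, and only its initial split is wrong. Together with Theorem \ref{T3}(a) and Proposition \ref{P2}, the theorem shows that \emph{a semialgebraic cone preserves linear convergence for all problems if and only if it is polyhedral}. For arbitrary cones we prove the following uniform version.

\begin{thm}\label{T5}
Fix the network and the parameters. There is $\tau<1$ such that DPMM for \eqref{proj} satisfies $d_1\le\tau d_0$ for all $b$ and all $\xi^0$ if and only if $\K$ is polyhedral.
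\end{thm}
\begin{proof}
Let $\K$ be polyhedral. Then \eqref{four}, inequality \eqref{split} with $h=1$, and the Lipschitz bounds on $G_i$ are global and independent of $b$. The proofs of Lemma \ref{L3} and Theorem \ref{T1}(a) then need no localization. They give $\dist(\xi,\M)\le C\dist(0,\Phi(\xi))$ for all $\xi$ and $b$, and the argument of Remark \ref{R1} provides $\tau$.

Conversely, let $S\in\K^m$ and $s'\in\K$, and put $b_i=s_i+(s'-\Sigma S)/m$. The KKT point is $(0,0)$, and $(0,S-b,0)\in\Phi(0)$. For $\xi^0=0$, the argument of Remark \ref{R1} gives $d_0\lesssim\|\Sigma S-s'\|$, uniformly in $S$ and $s'$. The nearest zero $(0,0,Z)$ provides a split $b-U^\top Z\in D(s')$ within $O(\|\Sigma S-s'\|)$ of $S$. By Proposition \ref{P1}(a), $\K$ is polyhedral.
\end{proof}

\subsection{Linear Rate with a Single Copy of the Cone}

The loss comes from giving every agent a share of the slack. When the constraint functions are affine, this can be avoided. Let DPMM-1 be DPMM with $P_{\K^\circ}$ replaced by the identity at agents $2,\dots,m$, both in the subproblem and in the formula for $\hat y_i^k$. The parameters and the communication are unchanged.

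\begin{thm}\label{T6}
Let $\K$ be any closed convex cone and let $G_2,\dots,G_m$ be affine. Then DPMM-1 converges to a point $(x^*,\1\otimes y^*,Z^*)$ with $(x^*,y^*)\in T^{-1}(0)$. If $T$ is subregular at $(x^*,y^*)$, the convergence is R-linear.
\end{thm}
\begin{proof}
The function $\mL$ remains convex-concave when $Y$ ranges over $\K^\circ\times\E^{m-1}$. Its saddle subdifferential $\Phi_1$ has the formula of $\Phi$, with $y_i$ free and $s_i=0$ for $i\ge2$. Lemma \ref{L2} holds for $\Phi_1$ and DPMM-1 with the same proof. Lemmas \ref{L1} and \ref{L3} hold with $D(s)$ replaced by $\{(s,0,\dots,0)\}$. In \eqref{setup} we now have $s=s_1\in N(y_1)$, so Lemma \ref{L3}(a) applies with $(\tilde y,\tilde s)=(y_1,s)$ and $\eta=\rho$. The last term in Lemma \ref{L3}(b) equals $\|s-G(x')\|\lesssim\rho$. Thus $\Phi_1$ is subregular, and the rate follows from Remark \ref{R1} and Lemma \ref{L2}(d).
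\end{proof}

\section{Examples}\label{s5}

\subsection{Example 1}

The second experiment of \cite{GZ} is a strongly convex LASSO problem with box constraints, coupled equalities and a coupled logistic inequality. That inequality is not affine, so \cite[Theorem 3]{GZ} does not apply. We check the hypothesis of Theorem \ref{T3}(a) by a standard argument.

More generally, let $\K$ be polyhedral and $F=F_0+F_1$, where $F_0$ is strongly convex and $F_1$ is polyhedral convex. Let $F_0$ and $G$ have locally Lipschitz derivatives. The primal solution $x^*$ is unique, and
\[
\Psi(x,y)=\big(x-x^*,\ \ \nabla F_0(x^*)+\partial F_1(x)+G'(x^*)^\top y,\ \ N(y)-G(x^*)\big)
\]
has the same zeros as $T$. The graph of $\Psi$ is a finite union of polyhedra, so $\Psi$ is subregular at each zero \cite{Rob}. Let $v\in T(x,y)$ with $(x,y)$ near a KKT point, and put $d=\dist((x,y),T^{-1}(0))$. Then $d\lesssim\dist(0,\Psi(x,y))\lesssim\|v\|+\|x-x^*\|$. Strong convexity gives $\|x-x^*\|^2\lesssim\|v\|d$, so $d\lesssim\|v\|$. Hence DPMM converges linearly on this class, whether or not the multiplier is unique.

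\subsection{Example 2}

Take two agents, the second-order cone $\K_2\subset\R^3$, and problem \eqref{proj} with $b_{1,2}=(1,1,\pm\epsilon)$ for a small $\epsilon>0$. By \eqref{four} and Theorem \ref{T6}, PMM and DPMM-1 converge linearly from every starting point. By Theorem \ref{T4}, DPMM started at zero has $\|x^k-x^*\|\asymp1/k$.

The proof explains the exponent. The two local slacks lie on the curved boundary, at distance about $\zeta$ on opposite sides of $(1,1,0)$. Their sum lies inside the cone at depth about $\zeta^2$, and the primal variables must supply this excess. The two multipliers therefore have size $\zeta^2$, and their directions differ by an angle of order $\zeta$. Their difference, which is the only signal that moves the split, has size $\zeta^3$. So $\zeta$ decays like $k^{-1/2}$ and the primal error like $1/k$.

\section{Conclusion}\label{s6}

We have compared DPMM with the centralized method from which it is built. The centralized error bound is always inherited for a polyhedral cone. For curved cones, the need to split the optimal slack can reduce a linear rate to a polynomial one, and the worst case is exactly $1/k$ for semidefinite and second-order cones. All rates here are for exact subproblems. The single-copy remedy needs affine constraint functions at all agents but one, since otherwise their subproblems may lose convexity. We have not found a comparable remedy for general nonlinear conic constraints.

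\begin{thebibliography}{99}\small
\bibitem{Rock76} R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Math. Oper. Res.}, 1:97--116, 1976.
\bibitem{GZ} K. Gong and L. Zhang. Decentralized proximal method of multipliers for convex optimization with coupled constraints. arXiv:2310.15596, 2023.
\bibitem{LFP} P. Latafat, N. M. Freris, and P. Patrinos. A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. \emph{IEEE Trans. Automat. Control}, 64, 2019. arXiv:1706.02882.
\bibitem{YX} T. Yuan and X. Xiao. Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization. arXiv:2609.27400, 2026.
\bibitem{AH} N. S. Aybat and E. Yazdandoost Hamedani. A distributed ADMM-like method for resource sharing over time-varying networks. \emph{SIAM J. Optim.}, 29, 2019. arXiv:1611.07393.
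\bibitem{ARYS} S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed. Decentralized proximal gradient algorithms with linear convergence rates. \emph{IEEE Trans. Automat. Control}, 66, 2021. arXiv:1909.06479.
\bibitem{DLY} L. Ding, H. Lu, and J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.
\bibitem{KY} S. Kang and H. Yang. Afterimage slow regions in first-order methods for linear conic programming. arXiv:2609.09449, 2026.
\bibitem{SSZ} D. Sun, J. Sun, and L. Zhang. The rate of convergence of the augmented Lagrangian method for nonlinear semidefinite programming. \emph{Math. Program.}, 114:349--391, 2008.
\bibitem{Pap} S. Papadopoulou. On the geometry of stable compact convex sets. \emph{Math. Ann.}, 229:193--200, 1977.
\bibitem{Lar} R. Laraki. On the regularity of the convexification operator on a compact set. \emph{J. Convex Anal.}, 11:209--234, 2004.
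\bibitem{Sturm} J. F. Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.}, 10:1228--1248, 2000.
\bibitem{Hof} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.
\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BLT} J. M. Borwein, G. Li, and M. K. Tam. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. \emph{SIAM J. Optim.}, 27:1--33, 2017.
\bibitem{BM} R. K. Brayton and J. K. Moser. A theory of nonlinear networks. I. \emph{Quart. Appl. Math.}, 22:1--33, 1964.
\bibitem{Rob} S. M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Programming Stud.}, 14:206--214, 1981.
\end{thebibliography}
\end{document}
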